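# SHARP DEPTH BOUNDS FOR MFPI-NET ON UNIQUELY SOLVABLE ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MFPI-Net is an unrolled neural solver for the absolute value equation (AVE) $Ax-|x|=b$. Its finite-depth guarantee assumes $\|A^{-1}\|_2<1$, contains a term of order $1/K$ in the depth $K$, and has no accompanying lower bound. We study the same architecture on all AVEs whose maximum-norm condition number is at most $\kappa$. This condition number is finite exactly when the AVE is uniquely solvable for every $b$. We construct one network that reaches error $\varepsilon$ on all such normalized instances, in every dimension, at depth
$$\kappa^{O(1)}\exp\!\big(\pi^2\sqrt{\kappa/32}\big)\log(1/\varepsilon).$$
When both the solution and its sensitivity to $b$ must be approximated, we determine the optimal convergence factor exactly, over all widths and all parameters. It is a quotient of two theta series, and it shows that the constant $\pi^2/\sqrt{32}$ cannot be improved. For the solution error alone, the same conclusion holds among networks of bounded curvature.

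## 1 INTRODUCTION

Absolute value equations are piecewise linear systems equivalent to linear complementarity problems (Mangasarian & Meyer, 2006). Deciding their solvability is NP-hard (Mangasarian, 2007), and the inexpensive solvers are analyzed under additional assumptions. For example, the theory of the modified fixed-point iteration (MFPI) of Yu et al. (2022) needs $\|A^{-1}\|_2<1$, which is much stronger than unique solvability. Appendix A.1 reviews these methods.

Deep unrolling turns the steps of an iteration into trainable layers (Gregor & LeCun, 2010). Anonymous (2026) unrolled MFPI into MFPI-Net and proved a finite-depth error bound, Theorem 4 of that paper. It assumes $r=\|A^{-1}\|_2<1$ and a contraction condition on the learned modules. For a fixed time horizon, the bound is the sum of an $O(1/K)$ discretization term, a transient term independent of $K$, and $r/(1-r)$ times the module errors. Convergence outside this regime was left open there. Appendix A.2 discusses related work.

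In this work, we ask how much depth the architecture needs when only a condition number is known. The answer is governed by an ellipse with foci $\pm1$, on which the condition number controls a complex resolvent of $A$. The conformal map of this ellipse supplies the channel weights, and gradually reducing the smoothing of $|\cdot|$ makes the convergence global. Our contributions are as follows:

- We replace the $O(1/K)$ bound by a geometric, dimension-free bound with no spectral assumption. It covers the final readout, solutions with zero components, and inexact modules (Theorem 1).
- We prove a lower bound on the sensitivity error of every MFPI-Net, whatever its width and parameters (Theorem 2).
- We attain that lower bound up to a factor linear in the depth, which identifies the optimal convergence factor (Theorem 3).

## 2 MFPI-NET FOR AVE

### 2.1 ABSOLUTE VALUE EQUATIONS AND THEIR CONDITION NUMBER

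For $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider
$$Ax-|x|=b.\tag{1}$$
Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and scalar functions act entrywise. Let $\mathcal D$ be the set of real diagonal matrices with entries in $[-1,1]$. The condition number of Zamani & Hladík (2023) is
$$c(A)=\sup_{D\in\mathcal D}\|(A-D)^{-1}\|,\tag{2}$$
with $c(A)=\infty$ if some $A-D$ is singular. Equation (1) has a unique solution $x^*=x^*(A,b)$ for every $b$ if and only if $c(A)<\infty$ (Wu & Li, 2018; Hladík et al., 2026, Theorem 3).

For $\kappa\ge1$ and $0\le\rho\le1$, define
$$\mathcal I(\kappa,\rho)=\{(A,b):\ n\ge1,\ c(A)\le\kappa,\ \rho\le|x_i^*|\le1\text{ for all }i\}.$$
The bound $\|x^*\|\le1$ only fixes a scale. Taking $\rho=0$ allows zero components.

### 2.2 DESIGN OF THE NETWORK

**Architecture.** We use the architecture of Anonymous (2026). Its states $X,Y\in\mathbb R^{n\times d}$ start at zero, and layer $k$ computes
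$$\begin{aligned}
\widehat X&=X(I-U_{k,1})+A^{-1}\big(f_Q(Y)+b\mathbf 1^\top\big)U_{k,1},& X&\leftarrow\mathrm{PReLU}(\widehat X),\\
\widehat Y&=Y(I-U_{k,2})+f_{Q^{-1}}\big(s_k(\widehat X)\big)U_{k,2},& Y&\leftarrow\mathrm{PReLU}(\widehat Y).
\end{aligned}\tag{3}$$
Here $U_{k,1},U_{k,2}\in\mathbb R^{d\times d}$, and $f_Q,f_{Q^{-1}}$ are PReLU perceptrons applied to each row. The surrogate for the absolute value is
$$s_k(t)=t\sum_l\alpha_{kl}\big[\sigma(\beta_{kl}t+\gamma_{kl})+\sigma(\beta_{kl}t-\gamma_{kl})-1\big],\tag{4}$$
where $\sigma$ is the logistic function and the sum is finite. After $K$ layers, the output is $x^{\rm NN}=Xw$ with $w\in\mathbb R^d$. Parameters are shared between rows, so one network applies in every dimension. A PReLU with slope 1 is the identity.

**Conformal weights.** For $\kappa>0$, define
$$\ell(\lambda)=\tfrac12\big(|\lambda-1|+|\lambda+1|\big),\qquad E_\kappa=\{\lambda\in\mathbb C:\ell(\lambda)<1+1/\kappa\}.$$
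Let $\Phi_\kappa$ map the ellipse $E_\kappa$ conformally onto the unit disc, with $\Phi_\kappa(0)=0$ and $\Phi_\kappa'(0)>0$. Put
$$\theta(\kappa)=\Phi_\kappa(1),\qquad T(\kappa)=\frac1{1-\theta(\kappa)},\qquad H_\kappa(z)=\Phi_\kappa^{-1}\big(\theta(\kappa)z\big).$$
The function $H_\kappa$ has real Taylor coefficients and satisfies $H_\kappa(0)=0$ and $H_\kappa(1)=1$.

Let $\xi=\operatorname{arcosh}(1+1/\kappa)$. Schwarz's formula (Nehari, 1952, Chapter VI) states that
$$\Phi_\kappa(\lambda)=\sqrt{\mathsf k}\,\operatorname{sn}\!\big(\tfrac{2\mathsf K}{\pi}\arcsin\lambda;\mathsf k\big),$$
where the modulus $\mathsf k$ has nome $e^{-4\xi}$ and quarter period $\mathsf K$. Hence $\theta(\kappa)=\sqrt{\mathsf k}$. In terms of the complementary nome $\nu=e^{-\pi^2/(4\xi)}$, this reads
$$\theta(\kappa)=\frac{\sum_{j\in\mathbb Z}(-1)^j\nu^{j^2}}{\sum_{j\in\mathbb Z}\nu^{j^2}}.\tag{5}$$
Since $\xi=\sqrt{2/\kappa}\,(1+O(1/\kappa))$, we obtain
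$$T(\kappa)=\big(\tfrac14+o(1)\big)\exp\!\big(\pi^2\sqrt{\kappa/32}\big)\qquad(\kappa\to\infty).\tag{6}$$
Thus, for $\kappa\ge1$, we have $T(\kappa+1)=O(T(\kappa))$ and $\log T(\kappa)=O(\sqrt\kappa)$. The Schwarz lemma also gives $\theta(\kappa)\ge1/2$, because $E_\kappa$ lies in the disc of radius 2.

**Blocks.** A *block* is specified by a real series $H(z)=\sum_{j\ge1}h_jz^j$, a scalar function $\psi$, and a length $m$. Given $y\in\mathbb R^n$, it computes
$$x_k=A^{-1}\Big(b+y+\sum_{j=1}^kh_j\big(\psi(x_{k-j})-y\big)\Big),\qquad k=0,\dots,m-1,\tag{7}$$
and passes $\psi(x_{m-1})$ to the next block as its $y$. A *chain* of blocks starts from $y=0$ and returns its last iterate. Lemma B.4 shows that each step of a chain takes one layer of (3).

## 3 THEORETICAL ANALYSIS

All proofs are in Appendix B. We write $\theta=\theta(\kappa)$ and $T=T(\kappa)$, and $C$ denotes an absolute constant.

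### 3.1 APPROXIMATION GUARANTEE

**Theorem 1 (Finite-depth solution error).** *Let $\kappa\ge1$, $0<\varepsilon\le1/2$, and*
$$K\ge C\kappa^{15}\,T\log(1/\varepsilon).$$
*There is an MFPI-Net of depth $K$ and width $d\le CT\log(2\kappa)$ such that*
$$\|x^{\rm NN}-x^*\|\le\varepsilon\qquad\text{for all }(A,b)\in\mathcal I(\kappa,0).$$
*The bound persists if the modules are replaced by any entrywise maps with $f_Q(0)=0$, provided that each composite $f_Q\circ f_{Q^{-1}}\circ s_k$ changes by at most $\varepsilon/(C\kappa^{19})$ on $[-C\kappa^6,C\kappa^6]$.*

The parameters do not depend on $A$, $b$ or $n$, and no Lipschitz condition is placed on the modules. On $\mathcal I(\kappa,\rho)$ with $\rho>0$, the choice $\varepsilon=\rho/2$ recovers every sign. The second stage of Anonymous (2026) then returns $x^*$ with one linear solve.

The theorem covers instances that MFPI cannot handle. Already with $c(A)\le11$, the solution can be an unstable fixed point of MFPI for every choice of its parameters (Appendix B.3). When $\|A^{-1}\|_2<1$, the Picard iteration has the classical factor $\|A^{-1}\|_2$, and we claim no improvement on that factor.

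### 3.2 OPTIMAL DEPTH

Write $\Delta(b)=x^{\rm NN}(A,b)-x^*(A,b)$, and define the *sensitivity error*
$$\operatorname{lip}\Delta(b)=\limsup_{b',b''\to b}\frac{\|\Delta(b')-\Delta(b'')\|}{\|b'-b''\|}.$$
If the network is continuously differentiable and $x^*$ has no zero component, this is the distance between the network's Jacobian and the true Jacobian $(A-\operatorname{diag}\operatorname{sgn}x^*)^{-1}$.

**Theorem 2 (Lower bound for all parameters).** *Let $\kappa\ge1$ and $0<a\le1$. Every MFPI-Net of depth $K$, of any width and with any parameters, satisfies*
$$\sup\big\{\operatorname{lip}\Delta(b):\ c(A)\le\kappa,\ x^*(A,b)=a\mathbf 1\big\}\ \ge\ \theta^K/3.$$

Define the minimax error at depth $K$ by
$$\mathcal E_K(\kappa,\rho)=\inf_{\text{networks of depth }K}\ \sup_{(A,b)\in\mathcal I(\kappa,\rho)}\big(\|\Delta(b)\|+\operatorname{lip}\Delta(b)\big).$$

**Theorem 3 (Exact convergence factor).** *Let $\kappa\ge1$ and $0<\rho\le1$. There is $K_0\le C\kappa^{16}T\log(2/\rho)$ such that, for every $k\ge1$,*
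$$\tfrac13\,\theta^{K_0+k}\ \le\ \mathcal E_{K_0+k}(\kappa,\rho)\ \le\ 85\kappa^2T\,k\,\theta^{k-1}.\tag{8}$$
*In particular, $\lim_{K\to\infty}\mathcal E_K(\kappa,\rho)^{1/K}=\theta(\kappa)$. For $0<\varepsilon<1/3$, the least depth $K^*$ with $\mathcal E_{K^*}\le\varepsilon$ satisfies*
$$\frac T2\log\frac1{3\varepsilon}\ \le\ K^*\ \le\ C\kappa^{16}T\log\frac2\rho+2T\log\frac1\varepsilon.\tag{9}$$

The solution map is locally affine on $\mathcal I(\kappa,1/2)$. For networks with moderate curvature there, the lower bound transfers to the solution error itself.

**Corollary 1 (Solution error under bounded curvature).** *Suppose a network of depth $K$ is $C^2$ in $b$ and satisfies $\|\partial_b^2x^{\rm NN}\|\le\Lambda$ and $\|\Delta\|\le\varepsilon$ on $\mathcal I(\kappa,1/2)$, where $0<\varepsilon\le1/(16\kappa^2)$. Then*
$$\theta^K\le(6+2\Lambda)\sqrt\varepsilon.$$
*For $\rho=1/2$, the networks that give the upper bound in (8) can be chosen with $\Lambda$ depending only on $\kappa$.*

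## 4 DISCUSSION AND FUTURE WORK

The depth per digit of accuracy in Theorem 3 grows like $\exp(\pi^2\sqrt{\kappa/32})$, and Theorem 1 attains this growth up to a polynomial factor even for degenerate solutions. Both channel expansion and layerwise smoothing have a specific role. The channels store the history used by the conformal weights, and the smoothing keeps each block close to a linear recursion.

Several questions remain. We have not proved a lower bound on the solution error alone for networks of unbounded curvature. We have not optimized the powers of $\kappa$ or the width, and we give no bound on the number of terms in (4). Finally, as in Anonymous (2026), the theorems concern the existence of parameters and say nothing about finding them by training.

## A RELATED WORK

### A.1 NUMERICAL METHODS FOR SOLVING AVE

Fixed-point methods converge when the spectral radius of $|A^{-1}|$ is below one (Rohn et al., 2014) or when $\|A^{-1}\|_2<1$ (Yu et al., 2022). Recent complexity results assume a contraction margin (Chen & Xia, 2026) or monotonicity (Wang & Xia, 2026). Interior-point methods handle every P-matrix complementarity problem, and hence every AVE with $c(A)<\infty$; see Ma et al. (2026) for recent bounds. They solve a new linear system at each step, which (3) cannot do. We know of no earlier determination of the optimal rate in terms of $c(A)$ for methods that only apply $A^{-1}$.

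Lemma B.1 is essentially the error bound of Zamani & Hladík (2023). Following a path of smoothed equations is the idea of non-interior continuation (Chen & Harker, 1993; Burke & Xu, 1998), and our blocks take the place of its Newton steps. Lemma B.2 is a dimension-free counterpart of Kellogg's (1972) eigenvalue exclusion for P-matrices. Our hard instances come from two-action Markov decision processes, whose link to P-matrices is known (Gärtner & Rüst, 2005).

### A.2 DEEP UNROLLING AND MULTISTEP ITERATIONS

The closest work is Anonymous (2026), which introduced (3) and (4). For linear systems, deriving multistep weights from a conformal map and proving optimality by the maximum principle are classical techniques (Niethammer & Varga, 1983; Eiermann et al., 1985). Combinations of past iterates also stabilize nonlinear equilibria locally in delayed feedback control (Dmitrishin et al., 2015). Dereziński et al. (2026) prove that access to the transpose is essential for solving general linear systems with few products.

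What we add is the exact complex region determined by (2), a global nonlinear analysis that loses only polynomial factors, and a lower bound that allows arbitrary network modules.

## B THEORETICAL ANALYSIS

### B.1 PRELIMINARY LEMMAS

In this subsection, $\kappa\ge1$ and $c(A)\le\kappa$.

**Lemma B.1.** *If $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $F(x)=Ax-\psi(x)$ is a bijection of $\mathbb R^n$, and $\|x-x'\|\le\kappa\|F(x)-F(x')\|$.*

*Proof.* We have $F(x)-F(x')=(A-D)(x-x')$ for some $D\in\mathcal D$, which gives the inequality. Thus $F$ is injective and has closed image. The image is open by invariance of domain, so it is $\mathbb R^n$. □

**Lemma B.2 (Resolvent bound on the ellipse).** *For $D\in\mathcal D$ and $\lambda\in E_\kappa$, the matrix $A-\lambda D$ is invertible, and*
$$\|(A-\lambda D)^{-1}\|\le\frac1{1+1/\kappa-\ell(\lambda)}.$$

*Proof.* For real $x$, choose $D'\in\mathcal D$ with $|A^\top x-D'x|=(|A^\top x|-|x|)_+$. Transposing (2) gives
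$$\|x\|_1\le\kappa\,\big\|(|A^\top x|-|x|)_+\big\|_1.\tag{B.1}$$
Let $z\in\mathbb C^n$ and $v=(A^\top-\lambda D)z$. For an angle $\omega$, put $x=\operatorname{Re}(e^{\mathrm i\omega}z)$ and $u=\operatorname{Re}(e^{\mathrm i\omega}\lambda z)$. Then $A^\top x=Du+\operatorname{Re}(e^{\mathrm i\omega}v)$. Entrywise,
$$(|A^\top x|-|x|)_+\le(|u|-|x|)_++|\operatorname{Re}(e^{\mathrm i\omega}v)|,$$
and
$$(|u|-|x|)_+=\tfrac12|u+x|+\tfrac12|u-x|-|x|.$$
For a complex number $\zeta$, the mean of $|\operatorname{Re}(e^{\mathrm i\omega}\zeta)|$ over $\omega$ is $\frac2\pi|\zeta|$. Averaging (B.1) therefore yields
$$\|z\|_1\le\kappa\big((\ell(\lambda)-1)\|z\|_1+\|v\|_1\big).$$
Rearrange and transpose. □

Fix $D\in\mathcal D$ and a series $H$. Define matrices $P_k$ and $V_k$ by
$$\sum_{k\ge0}P_kz^k=\frac{1-H(z)}{1-z}\,(A-H(z)D)^{-1},\qquad \sum_{k\ge1}V_kz^k=H(z)\,(A-H(z)D)^{-1}.$$
Comparing coefficients of formal power series shows that the recursion
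$$Ae_k=g+\sum_{j=1}^kh_j\,(De_{k-j}+r_{k-j}-g)\tag{B.2}$$
has the solution
$$e_k=P_kg+\sum_{j=1}^kV_jr_{k-j}.\tag{B.3}$$
Put
$$\theta_1=\theta(\kappa+1),\qquad \Gamma=5\kappa^2(\kappa+1)^2\log T(\kappa+1).$$
Then $\Gamma\ge13$ and $\Gamma=O(\kappa^{9/2})$.

**Lemma B.3 (Response of a block).**

*(a) If $H=H_{\kappa+1}$, then $\|P_k\|\le\Gamma\theta_1^k$ and $\sum_k\|V_k\|\le\Gamma$.*

*(b) If $H=H_\kappa$, then $\|P_k\|\le17\kappa T(k+1)\theta^k$.*

*Proof.* Write $R(\lambda)=(A-\lambda D)^{-1}$, so that $R'=RDR$. An ellipse is an analytic curve, so the conformal maps extend analytically across their boundaries.

(a) On $\overline{E_{\kappa+1}}$ we have $|\lambda|\le3/2$, and Lemma B.2 gives $\|R\|\le M:=\kappa(\kappa+1)$. The derivatives of $\lambda R(\lambda)$ and $(1-\lambda)R(\lambda)$ therefore have norm at most $M+\frac52M^2\le3M^2$.

Let $F$ be either of these two functions composed with $\Phi_{\kappa+1}^{-1}$. The ellipse has perimeter at most $3\pi$. For $k\ge1$, the Taylor coefficients of $F$ thus satisfy
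$$k\|F_k\|\le\frac1{2\pi}\int_0^{2\pi}\|F'(e^{\mathrm i\omega})\|\,d\omega\le5M^2.$$
Consequently, both $V_k$ and the $k$-th coefficient $W_k$ of $(1-H)R(H)$ have norm at most $5M^2\theta_1^k/k$. Since $\sum_{k\ge1}\theta_1^k/k=\log T(\kappa+1)$, the bound on $\sum\|V_k\|$ follows.

Because $H(1)=1$, we have $\sum_jW_j=0$. Hence $P_k=\sum_{j\le k}W_j=-\sum_{j>k}W_j$, and
$$\|P_k\|\le5M^2\theta_1^k\sum_{i\ge1}\theta_1^i/i=\Gamma\theta_1^k.$$

(b) Let $h=\Phi_\kappa^{-1}$, let $|w|<1$, and put $s=(1+|w|)/2$. If $\operatorname{Re}(\zeta\lambda)<1$ on $E_\kappa$, then $1-\operatorname{Re}(\zeta h)$ is a positive harmonic function equal to 1 at the origin. Harnack's inequality gives $\operatorname{Re}(\zeta h(w))\le s$. By convexity of the ellipse, $h(w)\in s\overline{E_\kappa}$.

The function $\ell$ is convex and $\ell(0)=1$, so $\ell(h(w))\le1+s/\kappa$. Lemma B.2 now gives
$$\|R(h(w))\|\le\frac{2\kappa}{1-|w|}.$$
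The function $(1-h(w))/(1-w/\theta)$ is holomorphic in the disc. Its modulus is at most $3T$ on the boundary, and hence inside. For $k\ge1$, Cauchy's estimate on $|w|=k/(k+1)$ gives
$$\theta^{-k}\|P_k\|\le6e\,\kappa T(k+1)\le17\kappa T(k+1).$$
For $k=0$, use $P_0=A^{-1}$. □

**Lemma B.4 (Realization).**

*(a) Suppose the modules act entrywise and $f_Q(0)=0$. A chain whose nonlinearities are the composites $f_Q\circ f_{Q^{-1}}\circ s_k$ is computed by (3) with one layer per step. The width $d$ can be taken equal to the largest block length.*

*(b) Every smooth even $\psi$ with $\psi(0)=0$ is a $C^2$ limit, on any compact interval, of functions (4). A fixed chain with such nonlinearities can be approximated arbitrarily well by MFPI-Nets of the same depth, together with its first two derivatives in $b$, uniformly on $\mathcal I(\kappa,0)$.*

*Proof.* (a) Give the outer PReLUs slope 1, and set
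$$p=\Big(h_1,\dots,h_{d-1},\,1-\sum_{j<d}h_j\Big)^{\!\top},\qquad U_{k,1}=p\mathbf 1^\top.$$
If $X$ has equal columns, then $X(I-U_{k,1})=0$. Hence $\widehat X=A^{-1}(f_Q(Y)p+b)\mathbf 1^\top$ again has equal columns.

Let $S$ be the shift matrix for which $YS=(0,Y_1,\dots,Y_{d-1})$. The choice $U_{k,2}=I-S$ shifts the columns of $Y$ to the right and inserts $f_{Q^{-1}}(s_k(x_k))$ first. Before step $k$ of a block, we therefore have
$$f_Q(Y)=\big(\psi(x_{k-1}),\dots,\psi(x_0),y,\dots,y\big),$$
and the layer computes (7). In the last layer of a block, take $U_{k,2}=I$ instead. Every column of $f_Q(Y)$ then becomes $\psi(x_{m-1})$. The readout selects the first column of $X$.

(b) Linear combinations of the functions $\sigma(\beta t+\gamma)$ are dense in $C^2$ on compact intervals (Hornik, 1991). Approximate the smooth odd function $\psi(t)/t$ on a symmetric interval and take odd parts. The odd part of $\sigma(\beta t+\gamma)$ is half the bracket in (4), which proves the first claim.

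For the second claim, take $f_Q$ and $f_{Q^{-1}}$ to be identities. On $\mathcal I(\kappa,0)$, we have $\|A^{-1}\|\le\kappa$ and $\|A^{-1}b\|\le1+\kappa$. Induction over the finitely many steps (7) bounds the iterates and their first two derivatives uniformly in the maximum norm. The same induction, with the chain rule, shows that they converge uniformly when the nonlinearities converge in $C^2$ on a sufficiently large interval. □

### B.2 THEOREM 1

**The chain.** Let $\psi_\mu(t)=\sqrt{t^2+\mu^2}-\mu$. Then $\psi_0=|\cdot|$, and for $\mu>0$,
$$0\le\psi_\mu(t)\le|t|,\qquad|\psi_\mu'|\le1,\qquad|\psi_\mu''|\le1/\mu,\qquad|\psi_\mu-\psi_{\mu'}|\le|\mu-\mu'|.$$
Set
$$\mu_0=16\Gamma^3(\kappa+1),\qquad\eta=\frac1{4\mu_0},\qquad\mu_i=(1-\eta)^i\mu_0,\qquad\delta_i=\frac{\mu_i}{16\Gamma^3}.$$
Let $m$ be the least integer with $\Gamma\theta_1^{m-1}\le1/8$, and let $L$ be the least integer with $(\kappa+2)\mu_L\le\varepsilon$.

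We use blocks $i=0,\dots,L$, each with series $H_{\kappa+1}$ and length $m$. Block $i$ uses $\psi_{\mu_i}$. Each evaluation of this function on $[-R_0,R_0]$ may have an error of at most $\zeta$, where
$$R_0=(\kappa+1)(1+2\Gamma),\qquad\zeta=\delta_L/(8\Gamma).$$

**The invariant.** By Lemma B.1, there is a unique $\bar x_i$ with $A\bar x_i-\psi_{\mu_i}(\bar x_i)=b$. The same lemma gives
$$\|\bar x_i-x^*\|\le\kappa\min\{1,\mu_i\},\qquad\|\bar x_{i+1}-\bar x_i\|\le\kappa\eta\mu_i.\tag{B.4}$$
We claim that the input $y_i$ of block $i$ satisfies
$$\|y_i-\psi_{\mu_i}(\bar x_i)\|\le\delta_i.\tag{B.5}$$
This holds for $i=0$, because $y_0=0$ and $\|\bar x_0\|\le1+\kappa=\delta_0$.

Assume (B.5) for block $i$, and omit the index $i$. Put
$$e_k=x_k-\bar x,\qquad g=y-\psi_\mu(\bar x),\qquad D=\operatorname{diag}\psi_\mu'(\bar x).$$
Write the computed value of $\psi_\mu(x_k)$ as $\psi_\mu(\bar x)+De_k+r_k$. Then (7) becomes (B.2).

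Suppose $\|e_j\|\le2\Gamma\delta$ for all $j<k$. Then $\|x_j\|\le R_0$, and Taylor's theorem gives
$$\Gamma\|r_j\|\le\Gamma\,\frac{(2\Gamma\delta)^2}{2\mu}+\Gamma\zeta\le\frac\delta4.$$
By (B.3) and Lemma B.3(a),
$$\|e_k\|\le\Gamma\theta_1^k\delta+\delta/4\le2\Gamma\delta.\tag{B.6}$$
Thus (B.6) holds throughout the block. In particular,
$$\|e_{m-1}\|\le3\delta_i/8,\qquad\|y_{i+1}-\psi_{\mu_i}(\bar x_i)\|\le\delta_i/2.$$
By (B.4), the target moves by
$$\|\psi_{\mu_{i+1}}(\bar x_{i+1})-\psi_{\mu_i}(\bar x_i)\|\le(\kappa+1)\eta\mu_i=\delta_i/4.$$
Since $3\delta_i/4\le\delta_{i+1}$, the invariant holds for block $i+1$.

**Accuracy and size.** After the last block, the final iterate $x$ and the vector $y_{L+1}$ satisfy
$$\|x-x^*\|\le\delta_L+\kappa\mu_L\le\varepsilon,\qquad\big\|y_{L+1}-|x^*|\big\|\le\delta_L+(\kappa+1)\mu_L\le\varepsilon.\tag{B.7}$$
We have $m=O(T\log(2\kappa))$ and $L+1=O(\kappa^{29/2}\log(2\kappa/\varepsilon))$. The chain therefore has $O(\kappa^{15}T\log(1/\varepsilon))$ steps. Moreover, $R_0=O(\kappa^6)$, and the minimality of $L$ gives $\zeta=\Omega(\varepsilon/\kappa^{19})$.

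Take $f_Q$ and $f_{Q^{-1}}$ to be identities. By Lemma B.4(b), choose each $s_k$ within $\zeta/2$ of the required $\psi_{\mu_i}$ on $[-R_0,R_0]$. This leaves a tolerance of $\zeta/2$ for perturbing the modules. Lemma B.4(a) gives the network. Layers with $U_{k,1}=U_{k,2}=0$ extend it to any larger depth. □

### B.3 THEOREM 2

Fix a network of depth $K$. Let $0<\kappa_0<\kappa$ and $\gamma=\kappa_0/(1+\kappa_0)$.

**Circulant matrices.** Let $\Pi_+$ and $\Pi_-$ be two powers of the cyclic shift on $\mathbb R^N$. Put
$$\bar\Pi=\tfrac12(\Pi_++\Pi_-),\qquad\tilde\Pi=\tfrac12(\Pi_+-\Pi_-),\qquad B_0=\gamma\tilde\Pi(I-\gamma\bar\Pi)^{-1}.$$
Let $\mathcal B$ be the countable family of all such $B_0$, over all $N$. Each satisfies $B_0\mathbf 1=0$.

For $D\in\mathcal D$, the matrix $\bar\Pi+D\tilde\Pi=\frac{I+D}2\Pi_++\frac{I-D}2\Pi_-$ is stochastic. Also,
$$I-DB_0=\big(I-\gamma(\bar\Pi+D\tilde\Pi)\big)(I-\gamma\bar\Pi)^{-1}.$$
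Thus $I-DB_0$ is invertible, and $B_0(I-DB_0)^{-1}=\gamma\tilde\Pi\big(I-\gamma(\bar\Pi+D\tilde\Pi)\big)^{-1}$. It follows that
$$\|B_0(I-DB_0)^{-1}\|\le\frac\gamma{1-\gamma}=\kappa_0,\qquad\|(I-DB_0)^{-1}\|\le1+\kappa_0.\tag{B.8}$$

For any roots of unity $\omega_+,\omega_-$, some member of $\mathcal B$ has the eigenvalue
$$\beta(\omega_+,\omega_-)=\frac{\gamma(\omega_+-\omega_-)}{2-\gamma(\omega_++\omega_-)}.$$
Given $\lambda\in\partial E_{\kappa_0}$, choose unimodular $\omega_\pm$ with $(1\pm\lambda)\omega_\pm=|1\pm\lambda|$. Then
$$\gamma\big(\omega_++\omega_-+\lambda(\omega_+-\omega_-)\big)=2\gamma\ell(\lambda)=2,$$
so $\beta(\omega_+,\omega_-)=1/\lambda$. Roots of unity are dense in the circle. Hence:

$(\ast)$ For every $\lambda\in\partial E_{\kappa_0}$, the number $1/\lambda$ is a limit of eigenvalues of members of $\mathcal B$.

**The instances.** Fix $\alpha\in(0,1-\gamma)$ so small that
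$$\frac{\kappa_0+\alpha(1+\kappa_0)}{1-\alpha(1+\kappa_0)}\le\kappa.$$
For $t\in(0,\alpha)$, to be chosen below, and $B_0\in\mathcal B$, set
$$B_t=B_0+tI,\qquad B=\begin{pmatrix}\alpha&0\\(\alpha-t)\mathbf 1&B_t\end{pmatrix}.$$
The matrix $B$ differs from $0\oplus B_0$ by a matrix of norm $\alpha$. By (B.8) and a Neumann series, $\|B(I-DB)^{-1}\|\le\kappa$ for all $D\in\mathcal D$.

Exclude the countably many $t$ for which some $B_t$ is singular. Then $A=B^{-1}$ satisfies $(A-D)^{-1}=B(I-DB)^{-1}$, so $c(A)\le\kappa$. Since $B\mathbf 1=\alpha\mathbf 1$, the right-hand side $b_0=a(1/\alpha-1)\mathbf 1$ has the solution $a\mathbf 1$.

**The network's derivative is a polynomial.** Regard (3) as a finite program on column vectors, starting from $b$ and $\mathbf 1$. It uses three kinds of operations:

- linear combinations;
- multiplication by $B$, at most $K$ times along any path;
- entrywise application of a smooth function or a PReLU.

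At $b_0$, every column is a multiple of $\mathbf 1$. The multiple depends only on the network, $\alpha$ and $a$.

Take the one-sided derivative at $b_0$ in a direction $(0,v)$ with $v\in\mathbb R^N$. All operations are locally Lipschitz and directionally differentiable, so the chain rule applies. The derivative of each column has the form $(0,u)$. Multiplication by $B$ sends $u$ to $B_tu$. A scalar function multiplies the positive entries of $u$ by its right derivative and the negative entries by its left derivative. These two slopes do not depend on the row, on $t$, or on $B_0$.

Select one of the two slopes at every scalar function, in all possible ways. Each selection expresses every $u$ as $q(B_t)v$ for a real polynomial $q$ of degree at most $K$. This produces a finite list of polynomials that is independent of $t$ and $B_0$. Now fix an admissible $t$ that is not a root of any nonzero polynomial in the list.

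We claim that, for $v$ sufficiently close to $\mathbf 1$, the actual derivative of every column is $(0,q(B_t)v)$, with $q$ in the list and independent of $B_0$. The neighborhood may depend on $B_0$. The claim follows by induction along the program, and only the scalar functions need attention. Suppose the input derivative is $q(B_t)v$. If $q=0$, the output derivative is zero. Otherwise $q(B_t)v$ is close to $q(t)\mathbf 1\ne0$. All its entries then have the sign of $q(t)$, which selects the slope.

Let $q$ now be the polynomial of the output. Near $b_0$, the solution is $(A-I)^{-1}b$, whose derivative in the direction $(0,v)$ is $(0,B_t(I-B_t)^{-1}v)$. The directional derivative of $\Delta$ is Lipschitz in the direction, with constant $\operatorname{lip}\Delta(b_0)$. Comparing directions near $(0,\mathbf 1)$ gives
$$\operatorname{lip}\Delta(b_0)\ge\big\|q(B_t)-B_t(I-B_t)^{-1}\big\|.$$

**The maximum principle.** A matrix norm dominates the spectral radius. By $(\ast)$, the supremum in Theorem 2 is therefore at least $\max_{\partial E_{\kappa_0}}|f|$, where
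$$f(\lambda)=q\Big(t+\frac1\lambda\Big)-\frac{1+t\lambda}{(1-t)\lambda-1}.$$
The pole $\lambda_t=1/(1-t)$ lies in $(1,1/\gamma)\subset E_{\kappa_0}$. The function
$$F(\lambda)=\Phi_{\kappa_0}(\lambda)^K\big((1-t)\lambda-1\big)f(\lambda)$$
is holomorphic in $E_{\kappa_0}$ and continuous on its closure. Since $\Phi_{\kappa_0}$ increases along the real axis,
$$|F(\lambda_t)|=\Phi_{\kappa_0}(\lambda_t)^K(1+t\lambda_t)\ge\theta(\kappa_0)^K.$$
On the boundary, $|F|\le(2+1/\kappa_0)|f|$. The maximum principle gives
$$\max_{\partial E_{\kappa_0}}|f|\ge\frac{\theta(\kappa_0)^K}{2+1/\kappa_0}.$$
Let $\kappa_0\uparrow\kappa$ and use the continuity of (5). □

**Instability of MFPI.** Take $\kappa_0=10$ and $\kappa=11$. A point $\lambda\in\partial E_{10}$ with real part $1/2$ has $|\lambda|^2\le0.25+0.21<1/2$, so $\operatorname{Re}(1/\lambda)>1$. By $(\ast)$, one of the matrices $A^{-1}$ above has an eigenvalue with real part greater than 1. For every choice of its matrix parameter, MFPI reduces to $x\mapsto(1-\tau)x+\tau A^{-1}(|x|+b)$ (Anonymous, 2026, Appendix C). The Jacobian of this map at $a\mathbf 1$ has spectral radius greater than 1 for every $\tau>0$.

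### B.4 THEOREM 3 AND COROLLARY 1

**Proof of Theorem 3.** The lower bound in (8) is Theorem 2 with $a=1$.

For the upper bound, first run the chain of Appendix B.2 with exact nonlinearities and target accuracy
$$\varepsilon_0=\frac{\rho}{34\kappa T^2}.$$
Since $\log T=O(\sqrt\kappa)$, its length $K_0$ is at most $C\kappa^{16}T\log(2/\rho)$.

*Sensitivity of the first chain.* Let a dot denote the Jacobian in $b$. We show that $\|\dot y_i\|\le3\kappa$ for all $i$. This holds for $\dot y_0=0$.

Assume it for one block, and use the notation of Appendix B.2. Put $D_k=\operatorname{diag}\psi_\mu'(x_k)$ and $G=(A-D)^{-1}$. By (B.6),
$$\|D_k-D\|\le2\Gamma\delta/\mu=1/(8\Gamma^2).$$
Differentiating (7) shows that the matrices $\dot x_k-G$ satisfy (B.2) with $g=\dot y-DG$ and $r_k=(D_k-D)\dot x_k$. Here $\|g\|\le4\kappa$. With $J=\max_k\|\dot x_k\|$, Lemma B.3(a) gives
$$\|\dot x_k\|\le\kappa+4\kappa\Gamma\theta_1^k+\frac J{8\Gamma}.$$
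Taking the maximum over $k$ gives $J\le8\kappa\Gamma$. Taking $k=m-1$ then gives $\|\dot x_{m-1}\|\le\kappa+\kappa/2+\kappa$. The next input has Jacobian $D_{m-1}\dot x_{m-1}$, whose norm is at most $3\kappa$.

*The last block.* Append a block of length $k$ with series $H_\kappa$. Its nonlinearity is a smooth even $\psi$ with $\psi(0)=0$ and $\psi(t)=|t|$ for $|t|\ge\rho/4$. Let $y$ be its input, and put
$$D=\operatorname{diag}\operatorname{sgn}x^*,\qquad g=y-|x^*|,\qquad e_j=x_j-x^*.$$
By (B.7) and the preceding step, $\|g\|\le\varepsilon_0$ and $\|\dot g\|\le4\kappa$.

If $\|e_i\|\le\rho/2$ for all $i<j$, then $\psi(x_i)=Dx_i$ for those $i$. Thus (B.2) holds up to step $j$ with $r_i=0$, and $e_j=P_jg$. Since $(j+1)\theta^j\le T$, Lemma B.3(b) gives
$$\|e_j\|\le17\kappa T^2\varepsilon_0=\rho/2.$$
By induction, $e_j=P_jg$ throughout the block. Every entry of every $x_j$ has modulus at least $\rho/2>\rho/4$, so the identity persists for nearby right-hand sides. Hence $\dot e_j=P_j\dot g$, and
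$$\|e_{k-1}\|+\|\dot e_{k-1}\|\le17\kappa Tk\theta^{k-1}(1+4\kappa)\le85\kappa^2Tk\theta^{k-1}.$$
By Lemma B.4(b), MFPI-Nets of depth $K_0+k$ come arbitrarily close to this bound. This proves (8) and the limit.

*Depth.* Since $\theta\ge1/2$, we have $1/T\le\log(1/\theta)\le2/T$. Together with Theorem 2, this gives the lower bound in (9). For the upper bound, note that $k\theta^{(k-1)/2}\le1/(1-\sqrt\theta)\le2T$. It therefore suffices to take
$$k=1+\big\lceil2T\log(170\kappa^2T^2/\varepsilon)\big\rceil.\qquad\square$$

**Proof of Corollary 1.** Consider an instance $(A,b_0)$ with $c(A)\le\kappa$ and solution $\frac34\mathbf 1$. Let $\|v\|=1$. Since $\sqrt\varepsilon\le1/(4\kappa)$, Lemma B.1 shows that the solution stays in $[1/2,1]^n$ along the segment from $b_0$ to $b_0+\sqrt\varepsilon\,v$. The solution is affine on this segment, so Taylor's theorem gives
$$\|\dot\Delta(b_0)v\|\le\frac{2\varepsilon}{\sqrt\varepsilon}+\frac{\Lambda\sqrt\varepsilon}2.$$
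Theorem 2 with $a=3/4$ yields the stated inequality.

For the last assertion, the chain in the proof of Theorem 3 has output $x^*+P_{k-1}g$. Its second derivative in $b$ is $P_{k-1}\partial_b^2y$. We have $\|P_{k-1}\|\le17\kappa T^2$ for every $k$. When $\rho=1/2$, the vector $y$ is produced by a fixed smooth chain that depends only on $\kappa$, so $\partial_b^2y$ is uniformly bounded. Lemma B.4(b) transfers this bound to the approximating networks. □
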